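\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Pp}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\blank}{\mathord{?}}

\title{The Exact $\phi$-Mixing Rate That Guarantees Finitary Coding of
Countable-Valued Processes Is Doubly Exponential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
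\maketitle

\begin{abstract}
A finite sum $\Phi=\sum_m\phi(m)$ of $\phi$-mixing coefficients gives a
stationary process Hoeffding-type inequalities like those of an independent
sequence, and Yao showed that $\Phi$ can be estimated from one trajectory.
We determine which bounds on the coefficients guarantee that the process can
be generated exactly from an independent sequence by a finitary code.  A
countable-valued stationary process is a finitary factor of an i.i.d.\
process if, for some $c>0$, $\phi(m)\leq\exp(-e^{cm})$ for infinitely many
$m$.  Conversely, every positive nonincreasing rate that fails this condition
bounds the coefficients of some finite-valued stationary process that is not
a finitary factor of any i.i.d.\ process.  In particular, neither exponential
$\phi$-mixing nor an arbitrarily small positive bound on $\Phi$ is enough.
The code is built from block laws with their rare words removed.  The
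counterexamples use parity checks triggered by rare words.
\end{abstract}

\section{Introduction}

The uniform-mixing coefficients $\phi(m)$ of Ibragimov~\cite{Ibragimov}
measure how far a stationary process is from an independent one; see
Bradley~\cite{Bradley} for a survey.  Their sum $\Phi$ governs Rio's
bounded-differences inequality~\cite{Rio}.  For this reason Khaleghi and
Lugosi~\cite{KL} asked whether $\Phi$ can be estimated from a single sample
path, and Yao~\cite{Yao} proved that it can.  Behind that problem lies the
question of how much of the structure of an independent sequence is
guaranteed by small coefficients.

We study the structural form of this question.  A process is a
\emph{finitary factor} of an i.i.d.\ sequence if it is the output of a
shift-invariant code that computes each symbol exactly after reading finitely
many inputs.  Every finite-valued $\phi$-mixing process is weak Bernoulli, so
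by Friedman and Ornstein~\cite{FO} it has a code that may read infinitely
many inputs.  Finitary codes exist for mixing finite-state Markov
chains~\cite{KS79}.  By theorems of Smorodinsky~\cite{Smorodinsky} and
Spinka~\cite{Spinka}, they also exist for finite-valued processes with
$\phi(m)=0$ for some $m$.

Theorem~\ref{thm:main} locates the boundary.  A positive nonincreasing rate
$a$ forces every countable-valued stationary process with $\phi\leq a$ to be
a finitary factor if and only if
\begin{equation}\label{eq:D}
  \text{there is $c>0$ such that }\ a(m)\leq\exp(-e^{cm})
  \ \text{ for infinitely many }m.
\end{equation}
The counterexamples are finite-valued.  Thus even the rate
$\exp(-e^{\sqrt m})$ is too slow.  We know of no earlier proof that some
strictly positive rate suffices, and of no earlier finite-valued
counterexample with exponential rate.

\paragraph{Central mechanism.}
Suppose that a finitary code is run with a bounded window.  Stretches of $m$
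undetermined symbols are then exponentially rare.  Roughly speaking, they lie
$e^{\gamma m}$ apart, where the designer of the code can make $\gamma$ small
but not zero.  The word between two such stretches has probability about
$\exp(-e^{\gamma m})$.  If $\phi(m)$ is far smaller than this, the past
hardly changes the probability of that word, even in relative terms, and the
code can safely commit to it.  If $\phi(m)$ may be larger, there is room to
forbid a word to which the code has already committed.  Only countably many
words need to be forbidden in order to defeat all codes.

\paragraph{Relation to prior constructions.}
Our code uses nested markers in the manner of Keane and
Smorodinsky~\cite{KS77}, and fills in longer and longer blocks as
in~\cite{Smorodinsky,Spinka}.  In those two papers separated blocks are
exactly independent.  We create exact independence by rejection sampling,
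after discarding rare words.  A vanishing cutoff on rare events likewise
stabilizes the ratios in Yao's estimator~\cite{Yao}.  Redundancy in the style
of error-correcting codes is a known source of mixing counterexamples; see
Burton, Denker, and Smorodinsky~\cite{BDS}.  The new steps are the exact
refinement of censored block laws (Proposition~\ref{prop:refine}) and a
diagonal argument that is compatible with nearly doubly exponential mixing
(Sections~\ref{sec:parity} and~\ref{sec:diagonal}).  The outside tools are
Hoeffding's inequality for independent variables and the maximal ergodic
inequality.

\section{Definitions and main theorem}

Write $\N=\{1,2,\ldots\}$.  Intervals are intervals of integers, and
$X_I:=(X_t)_{t\in I}$.  For a stationary process $X=(X_t)_{t\in\Z}$ and
$m\in\N$, put
\[
  \phi_X(m):=\sup\bigl\{|\Pp(B\mid A)-\Pp(B)|:
  A\in\sigma(X_t:t\leq0),\ \Pp(A)>0,\ B\in\sigma(X_t:t\geq m)\bigr\}
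\]
and $\Phi_X:=\sum_{m\geq1}\phi_X(m)$.  These agree with the one-sided
quantities of~\cite{Yao}; see the appendix of that paper.

Let $X$ take values in a countable set, and let $T$ be the left shift.  We
call $X$ a \emph{finitary factor of an i.i.d.\ process} if there are an
i.i.d.\ process $U=(U_t)_{t\in\Z}$, with values in any measurable space, and
measurable functions $F$ and $R$ with the following properties:
\begin{itemize}
\item the process $(F(T^tU))_{t\in\Z}$ has the law of $X$;
\item the \emph{coding radius} $R(U)$ is an almost surely finite nonnegative
integer;
\item for every $r$ and every letter $b$, the event $\{R(U)\leq r,\ F(U)=b\}$
belongs to $\sigma(U_{[-r,r]})$, up to a null set.
\end{itemize}

\begin{theorem}[Exact rate for finitary coding]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] Let $X$ be a countable-valued stationary process.  If there is
$c>0$ such that $\phi_X(m)\leq\exp(-e^{cm})$ for infinitely many $m$, then
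$X$ is a finitary factor of an i.i.d.\ process.
\item[(b)] Let $a:\N\to(0,1]$ be nonincreasing and suppose that \eqref{eq:D}
fails.  For every integer $q\geq2$ there is a stationary ergodic process $X$
on $2q$ letters that is not a finitary factor of any i.i.d.\ process and
satisfies
\[
  \phi_X(1)\leq23\,q^{-4/5},\qquad \phi_X(m)\leq a(m)\quad(m\geq2).
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:iff}
For nonincreasing $a:\N\to(0,1]$, the following are equivalent.
\begin{enumerate}
\item[(i)] Condition \eqref{eq:D} holds.
\item[(ii)] Every countable-valued stationary process with $\phi(m)\leq a(m)$
for all $m$ is a finitary factor of an i.i.d.\ process.
\item[(iii)] The same holds for every finite-valued such process.
\end{enumerate}
\end{corollary}

\begin{corollary}\label{cor:small}
For every $\varepsilon\in(0,1)$ there is a finite-valued stationary process
with $\Phi<\varepsilon$ and $\phi(m)\leq\exp(-e^{\sqrt m})$ for all $m$ that
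is not a finitary factor of any i.i.d.\ process.
\end{corollary}

\begin{remark}[Alphabets]
Four letters suffice in part~(b) if the first lag is left unconstrained.
Part~(b) places no restriction on the alphabet of the source or on the tail
of the coding radius.  The source in our proof of part~(a) is continuous.
When $X$ is finite-valued, it can be replaced by a finite-valued source:
Meyerovitch and Spinka~\cite{MS} show that this is possible for every
finite-valued finitary factor of an i.i.d.\ process.
\end{remark}

\paragraph{Related work and exact scope.}
Other sufficient conditions for finitary coding use information that
$\phi(m)$ does not supply.  Comets, Fern\'andez, and Ferrari~\cite{CFF}
assume continuity of the transition probabilities as functions of the past.
Angel and Spinka~\cite{AS} treat Markov chains with exponential return times.
Rudolph~\cite{Rudolph} characterizes the processes that are finitarily
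isomorphic to a Bernoulli shift, by a structural condition rather than a
mixing rate.

The standard obstruction is due to Marton and Shields~\cite{MartonShields}: a
finite-valued finitary factor has the blowing-up property, and hence
exponential rates in the ergodic theorem.  See van den Berg and
Steif~\cite{BS} for applications, Steif~\cite{Steif} for an elementary proof
of the large-deviation obstruction, and Chazottes, Gallo, and
Takahashi~\cite{CGT} for the relation with Gaussian concentration.  This
obstruction cannot give part~(b).  When $\Phi<\infty$, Rio's inequality,
applied to the Hamming distance from a set, already yields the blowing-up
property.

Corollary~\ref{cor:iff} classifies rates, not individual processes: many
finitary factors mix more slowly than \eqref{eq:D}.  Part~(a) produces a
finitary factor map, and we do not claim a finitary isomorphism.

\section{Censored block laws and their refinement}\label{sec:censor}

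In this section and the next, $X$ and $c$ are as in
Theorem~\ref{thm:main}(a).  We may assume that $X_t\in\N$.  Put
$X_t^{[k]}:=\min\{X_t,k\}$.

Choose lags $g_1<g_2<\cdots$ with $\phi(g_k)\leq\exp(-e^{cg_k})$, and set
\begin{equation}\label{eq:params}
  n_k:=e^{cg_k/2},\qquad \delta_k:=\exp(-n_k^2/3),
  \qquad\text{so that}\qquad \phi(g_k)\leq\delta_k^3 .
\end{equation}
Since $\log(1/\delta_k)$ is quadratic in $n_k$, the lags can be chosen
successively so large that
\begin{equation}\label{eq:growth}
  \delta_1\leq\frac12,\qquad
  \delta_k\leq\frac12\Bigl(\frac{\delta_{k-1}}{2k}\Bigr)^{2n_k}
  \quad(k\geq2).
\end{equation}

Let $I$ be an interval with $|I|\leq n_k$, and let $P_{k,I}$ be the law of
$X_I^{[k]}$.  A word $x\in\{1,\ldots,k\}^I$ is \emph{common} if
$P_{k,I}(x)\geq\delta_k$, and \emph{rare} otherwise.  The \emph{censored law}
$\nu_{k,I}$ is the probability measure with
\[
  \nu_{k,I}(x):=(1-\delta_k)P_{k,I}(x)\,\1\{x\text{ is common}\}
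\]
that puts its remaining mass on an extra symbol $\star$.  Every atom of
$\nu_{k,I}$ has mass at least $\delta_k/2$.  For $k\geq2$, \eqref{eq:growth}
gives
\begin{equation}\label{eq:tv}
  d_{\mathrm{TV}}(\nu_{k,I},P_{k,I})=\nu_{k,I}(\star)
  \leq(1+k^{n_k})\delta_k\leq\delta_{k-1}.
\end{equation}

A list of intervals $I_1<\cdots<I_r$ with levels $k_1,\ldots,k_r$ is
\emph{separated} if $|I_i|\leq n_{k_i}$ for all $i$ and
$\min I_i-\max I_{i-1}\geq g_{k_i}$ for $i\geq2$.  On a separated list,
censoring turns approximate independence into exact independence.

\begin{lemma}[Independent censored blocks]\label{lem:independent}
For a separated list, one can define $Z_1,\ldots,Z_r$ jointly with $X$ so
that the $Z_i$ are independent with laws $\nu_{k_i,I_i}$, each $Z_i$ equals
either $X_{I_i}^{[k_i]}$ or $\star$, and
\begin{equation}\label{eq:slack}
  \Pp(Z_1=\cdots=Z_r=\star\mid X)\geq\prod_{i=1}^r\frac{\delta_{k_i}}2
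  \qquad\text{almost surely}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $i$ and abbreviate $\delta=\delta_{k_i}$, $P=P_{k_i,I_i}$,
$\nu=\nu_{k_i,I_i}$.  Let $\cH_i:=\sigma(X_{I_1},\ldots,X_{I_{i-1}})$ and
$p_i(x):=\Pp(X_{I_i}^{[k_i]}=x\mid\cH_i)$.  For common $x$, separation and
\eqref{eq:params} give
\[
  p_i(x)\geq P(x)-\delta^3\geq(1-\delta/2)P(x),
  \qquad\text{so}\qquad
  \frac{\nu(x)}{p_i(x)}\leq\frac{1-\delta}{1-\delta/2}\leq1-\frac\delta2 .
\]
Given $X$, proceed independently for each $i$.  If $x=X_{I_i}^{[k_i]}$ is
common, put $Z_i=x$ with probability $\nu(x)/p_i(x)$.  In all other cases put
$Z_i=\star$.  This proves \eqref{eq:slack}.

The variables $Z_1,\ldots,Z_{i-1}$ are determined by $\cH_i$ and by
randomness independent of $X$.  Hence
$\Pp(Z_i=x\mid\cH_i,Z_1,\ldots,Z_{i-1})=\nu(x)$ for every word $x$, which
gives both the law and the independence.
\end{proof}

The event in \eqref{eq:slack} is exponentially unlikely, but it is still
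large enough to absorb every error made at the next level.

\begin{proposition}[Exact refinement]\label{prop:refine}
Let $|J|\leq n_k$, and consider a separated list of subintervals of $J$ with
levels $k_i<k$.  There is a coupling of
$(Z_1,\ldots,Z_r)\sim\bigotimes_i\nu_{k_i,I_i}$ and $Z\sim\nu_{k,J}$ such
that, for every $i$,
\begin{equation}\label{eq:extends}
  Z_i\neq\star\quad\Longrightarrow\quad
  Z\neq\star\ \text{ and }\ Z_i(t)=\min\{Z(t),k_i\}\ \text{ for all }t\in I_i.
\end{equation}
\end{proposition}

\begin{proof}
There is nothing to prove for an empty list, so let $1\leq r\leq n_k$ and
$k\geq2$.  Put
\[
  \beta:=(\delta_{k-1}/2)^{n_k},\qquad N:=k^{n_k},\qquad\rho:=\beta/N .
\]
Then $\delta_k\leq\rho^2/2$ by \eqref{eq:growth}.  Take
$\mathbf Z=(Z_1,\ldots,Z_r)$ from Lemma~\ref{lem:independent}, and let
$V:=X_J^{[k]}$, $P:=P_{k,J}$ and $o:=(\star,\ldots,\star)$.  The word $V$
satisfies \eqref{eq:extends} in place of $Z$.  We correct its law in two
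steps.

First we remove rare words.  Every possible value $z$ of $\mathbf Z$ has
probability at least $\beta$, and $V$ has at most $N$ values.  Hence there is
a word $x(z)$ with $\Pp(\mathbf Z=z,\ V=x(z))\geq\rho$.  This word extends
$z$ in the sense of \eqref{eq:extends}, and it is common because
$P(x(z))\geq\rho\geq\delta_k$.  Let $V':=V$ if $V$ is common, and
$V':=x(\mathbf Z)$ otherwise.  Then $V'$ is always common and extends
$\mathbf Z$.  For common $x$,
\[
  \Pp(V'=x)=P(x)+e(x),\qquad 0\leq e(x)\leq N\delta_k,
\]
and $e(x)=0$ unless $P(x)\geq\rho$.  Thus $e(x)\leq(N\delta_k/\rho)P(x)$.

Next we remove the excess mass.  For common $x$,
\[
  0\leq\Pp(V'=x)-\nu_{k,J}(x)=\delta_kP(x)+e(x)
  \leq\frac{2N\delta_k}{\rho}P(x)\leq\beta P(x).
\]
By \eqref{eq:slack}, $\beta P(x)\leq\Pp(\mathbf Z=o,\ V'=x)$.  Using extra
randomness, we can therefore replace $V'$ by $\star$ on a part of the event
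$\{\mathbf Z=o,\ V'=x\}$ whose probability is exactly
$\Pp(V'=x)-\nu_{k,J}(x)$.  Do this for every common $x$ and call the result
$Z$.  It has law $\nu_{k,J}$, and \eqref{eq:extends} is preserved because it
is vacuous when $\mathbf Z=o$.
\end{proof}

\section{Construction of the finitary code}\label{sec:code}

Let $U_t:=(\omega_t,(\vartheta_{t,k})_{k\geq1})$, where all variables are
independent, the $\vartheta_{t,k}$ are uniform on $[0,1]$, and the $\omega_t$
are bits with $\Pp(\omega_t=1)=p:=e^{-c/4}$.

A \emph{$k$-separator} is a maximal run of ones in $\omega$ of length at
least $g_k$.  A \emph{$k$-cell} is the interval strictly between two
consecutive $k$-separators, and it is \emph{usable} if its length is at most
$n_k$.  A cell always carries its level as a label.  For $k'<k$, every
$k'$-cell lies in exactly one $k$-cell.  The \emph{children} of a usable
$k$-cell $J$ are the usable $k'$-cells in $J$, over all $k'<k$, that lie in
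no usable cell of level strictly between $k'$ and $k$.

\begin{lemma}\label{lem:cells}
The children of a usable cell form a separated list.  For every fixed $n$,
the probability that $[1,n]$ lies in a usable $k$-cell tends to $1$ as
$k\to\infty$.
\end{lemma}

\begin{proof}
If two distinct cells meet, the one of lower level lies in the other.  Hence
distinct children are disjoint.  Let $I$ be a child of level $k'$, and let
$G$ be the $k'$-separator just before it.  A cell that meets $G$ has level
greater than $k'$ and contains $G\cup I$, so it cannot be another child.
This proves separation.

A given site lies in a $k$-separator with probability at most
$g_kp^{g_k}$.  A given interval of length $\lfloor n_k/3\rfloor$ contains no
$g_k$ consecutive ones with probability at most
$\exp(-p^{g_k}\lfloor n_k/(3g_k)\rfloor)$.  Both bounds tend to zero, since
$n_kp^{g_k}=e^{cg_k/4}$.  Apply the first to the sites of $[1,n]$ and the
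second to the two adjacent intervals.
\end{proof}

For every level $k$, interval $J$ and list as in
Proposition~\ref{prop:refine}, fix one coupling.  Use the same coupling for
configurations that are translates of each other, which stationarity permits.
Now define $Z_{k,J}$ for all usable $k$-cells $J$ by induction on $k$: use
$\vartheta_{\min J,k}$ to sample $Z_{k,J}$ from its conditional law in the
fixed coupling, given the values at the children of $J$.

Given $\omega$, the variable $Z_{k,J}$ depends only on the $\vartheta_{t,k'}$
with $t\in J$ and $k'\leq k$.  Disjoint cells therefore carry conditionally
independent values, and induction shows that
\begin{equation}\label{eq:celllaw}
  Z_{k,J}\sim\nu_{k,J}\qquad\text{conditionally on }\omega .
\end{equation}

Say that $t$ is \emph{settled at level $k$} if it lies in a usable $k$-cell
$J$ with $Z_{k,J}\neq\star$ and $Z_{k,J}(t)<k$.  In that case put
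$\widetilde X_t:=Z_{k,J}(t)$.  When the usable cells containing $t$ are
listed by level, each is a child of the next.  By \eqref{eq:extends}, the
value $\widetilde X_t$ does not depend on the level used.

\begin{proposition}[Correctness of the code]\label{prop:code}
Almost surely every site is settled at some level.  The process
$\widetilde X$ is a finitary factor of $U$ and has the law of $X$.
\end{proposition}

\begin{proof}
Fix $n$ and $x\in\N^n$.  By Lemma~\ref{lem:cells}, \eqref{eq:celllaw} and
\eqref{eq:tv},
\[
  \Pp\bigl(1,\ldots,n\text{ are settled at level $k$ with values }x\bigr)
  \longrightarrow\Pp(X_{[1,n]}=x)\qquad(k\to\infty).
\]
Hence $\widetilde X_{[1,n]}$ is defined and equal to $x$ with probability at
least $\Pp(X_{[1,n]}=x)$.  These lower bounds sum to one over $x$, so they
are equalities.

The construction commutes with the shift.  Whether $0$ is settled at level
$k$, and with which value, is determined by the $U_t$ with
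$|t|\leq\lceil n_k\rceil+g_k$.  We may therefore take
$R=\lceil n_k\rceil+g_k$ for the first level $k$ at which $0$ is settled.
\end{proof}

\section{Parity checks with fast uniform mixing}\label{sec:parity}

We turn to Theorem~\ref{thm:main}(b), with $a$ and $q$ fixed.  For $g\geq1$,
let $h(g)$ be the least positive integer such that
\begin{equation}\label{eq:h}
  4\sum_{t\geq h(g)}t\,2^{-4t/5}\leq a(g+1).
\end{equation}
The function $h$ is nondecreasing and $h(g)=O(1+\log(1/a(g+1)))$.  Since
\eqref{eq:D} fails,
\begin{equation}\label{eq:subexp}
  h(g)=O(e^{\gamma g})\qquad\text{for every }\gamma>0.
\end{equation}
By \eqref{eq:subexp} and dominated convergence, we can fix $H_0\in\N$ so
large that
\begin{equation}\label{eq:H0}
  \kappa:=\sum_{k>H_0}ke^{-k/12}\leq\frac1{48},
  \qquad
  \sum_{g\geq1}h(g)\min\Bigl\{\kappa,\sum_{K\geq g}e^{-K/48}\Bigr\}
  \leq\frac1{100}.
\end{equation}

\subsection{Rules and the associated process}

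Let $\B:=\{1,\ldots,q\}$ and $\A:=\B\times\Z_2$.  A \emph{partial word} is a
finite word in which some positions may hold the blank symbol $\blank$.  Its
prefix of length $s$ is written $w[1,s]$.  A partial word $w$ of length
$\ell$ \emph{ends at $t$} in a sequence $W$ if $W_{t-\ell+s}=w(s)$ for every
nonblank position $s$.  Two partial words \emph{clash} if, when their right
ends are aligned, they have different nonblank letters in some position.
Words that clash cannot end at the same time.

A \emph{rule} is a triple $(y,H,S)$.  Here $y$ is a partial word over $\A$ of
length $\ell$, with components $w$ over $\B$ and $\zeta$ over $\Z_2$; $H$ is
a positive integer; and $S\subseteq(H,\ell]$ is a set of nonblank positions.
We require:
\begin{enumerate}
\item[(R1)] for $H<k\leq\ell$, at most $k/10$ of the first $k$ positions are
blank;
\item[(R2)] for $1\leq k\leq\ell$, at most $k/5$ of the last $k$ positions
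lie outside $S$;
\item[(R3)] if $g\geq1$ and $(u,u+g]\subseteq[1,\ell]\setminus S$, then
$\ell-u\geq h(g)$.
\end{enumerate}
In particular $\ell\in S$.  A family $(y_j,H_j,S_j)_{j\in\cJ}$ of rules, with
$\cJ\subseteq\N$, is \emph{admissible} if $H_j\geq H_0+j$ for every $j$ and
\begin{equation}\label{eq:clash}
  w_i[1,k]\text{ clashes with }w_j[1,s]
  \quad\text{whenever }k\in S_i,\ s\in S_j,\ (i,k)\neq(j,s).
\end{equation}

Fix an admissible family.  Let $(W_t,\eta_t)_{t\in\Z}$ be i.i.d.\ and uniform
on $\A$.  An \emph{occurrence} is a pair $(j,t)$ such that $w_j$ ends at $t$
in $W$.  Its \emph{check set} is $C_{j,t}:=t-\ell_j+S_j$, whose largest
element is $t$.  The prefix $w_j[1,s]$ then ends at $t-\ell_j+s$.  Therefore
\eqref{eq:clash} implies that
\begin{equation}\label{eq:disjoint}
  \text{distinct occurrences have disjoint check sets.}
\end{equation}
In particular, at most one occurrence ends at any time.  Define
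$X_t:=(W_t,\xi_t)$, where, modulo $2$,
\begin{equation}\label{eq:process}
  \xi_t:=
  \begin{cases}
    \displaystyle 1+\sum_{s\in S_j}\zeta_j(s)
      +\sum_{u\in C_{j,t}\setminus\{t\}}\eta_u,
      &\text{if $(j,t)$ is an occurrence},\\[3ex]
    \eta_t,&\text{if no occurrence ends at $t$}.
  \end{cases}
\end{equation}
As a measurable factor of an i.i.d.\ process, $X$ is stationary and ergodic.

\begin{lemma}[Forbidden words]\label{lem:forbidden}
No word $y_j$, $j\in\cJ$, ends at any time in $X$.
\end{lemma}

\begin{proof}
If $y_j$ ends at $t$, then $(j,t)$ is an occurrence and
$\sum_{u\in C_{j,t}}\xi_u=\sum_{s\in S_j}\zeta_j(s)$.  By
\eqref{eq:disjoint}, $\xi_u=\eta_u$ for $u\in C_{j,t}\setminus\{t\}$, so
\eqref{eq:process} gives the opposite parity.
\end{proof}

\subsection{The mixing estimate}

Let $\cG:=\sigma((W_t,\eta_t):t\leq0)$.  An occurrence $(j,t)$ is
\emph{crossing} if $1\leq t<\ell_j$, that is, if it covers both $0$ and $1$.

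\begin{lemma}\label{lem:crossing}
For every $t\geq1$, the conditional probability given $\cG$ that a crossing
occurrence ends at $t$ is at most $2t\,q^{-4t/5}$.
\end{lemma}

\begin{proof}
Call $j$ a candidate if $\ell_j>t$ and $w_j[1,\ell_j-t]$ ends at $0$ in $W$.
The set of candidates is determined by $\cG$.  Since $\ell_j>j$, fewer than
$2t$ candidates have $\ell_j<2t$.

Suppose that two distinct candidates $i,j$ both have length at least $2t$.
By (R2), each of the sets $t-\ell_i+S_i$ and $t-\ell_j+S_j$ misses at most
$2t/5$ of the $t$ sites in $(-t,0]$.  They therefore share a site $u\leq0$.
Then $w_i[1,k]$ and $w_j[1,s]$ both end at $u$ for some $k\in S_i$ and
$s\in S_j$, contrary to \eqref{eq:clash}.

So there are at most $2t$ candidates.  By (R2), each of them can be completed
only if at least $4t/5$ prescribed letters among $W_1,\ldots,W_t$ take
prescribed values.
\end{proof}

This lemma alone gives only an exponential rate.  The faster rate comes from
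exact cancellation: a parity check is invisible once one of its bits is
hidden.

\begin{proposition}[Uniform mixing]\label{prop:mixing}
For every admissible family, $\phi_X(1)\leq23\,q^{-4/5}$ and
$\phi_X(m)\leq a(m)$ for $m\geq2$.
\end{proposition}

\begin{proof}
For $t\geq1$, define $X'_t=(W_t,\xi'_t)$ by \eqref{eq:process}, but ignoring
crossing occurrences.  The process $X'$ is a function of
$(W_t,\eta_t)_{t\geq1}$, so it is independent of $\cG$.

Fix $m\geq1$.  Let $E_m$ be the event that some crossing occurrence ends at a
time $t\geq m$ and has a check set disjoint from $[1,m-1]$.  This event is
determined by $W$.  We claim that, conditionally on $\cG$ and $W$, the
sequences $X_{[m,\infty)}$ and $X'_{[m,\infty)}$ have the same law outside
$E_m$.

Suppose that $E_m$ fails, and let $D$ be the set of times $t\geq m$ at which
a crossing occurrence ends.  For each $t\in D$ choose a site
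$u(t)\in[1,m-1]$ in the corresponding check set.  By \eqref{eq:disjoint},
these sites are distinct, and neither $t$ nor $u(t)$ lies in any other check
set.  Condition further on all bits $\eta_v$ except those with $v\in D$ or
$v\in u(D)$.  This fixes $\xi_v=\xi'_v$ for all $v\geq m$ outside $D$.  For
$t\in D$ we have $\xi'_t=\eta_t$, while $\xi_t$ is $\eta_{u(t)}$ plus a
constant.  In both processes the bits on $D$ are thus independent and fair,
which proves the claim.

It follows that, for every measurable set $B$ of sequences,
\[
  \bigl|\Pp(X_{[m,\infty)}\in B\mid\cG)-\Pp(X'_{[m,\infty)}\in B)\bigr|
  \leq\Pp(E_m\mid\cG).
\]
Since $(X_t)_{t\leq0}$ is $\cG$-measurable,
$\phi_X(m)\leq2\|\Pp(E_m\mid\cG)\|_\infty$.  For $m=1$,
Lemma~\ref{lem:crossing} gives
$\phi_X(1)\leq4\sum_{t\geq1}tq^{-4t/5}\leq23\,q^{-4/5}$.

For $m\geq2$, let $(j,t)$ be an occurrence that causes $E_m$.  Apply (R3)
with $u=\ell_j-t$ and $g=m-1$ to get $t\geq h(m-1)$.  By
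Lemma~\ref{lem:crossing} and \eqref{eq:h},
\[
  \phi_X(m)\leq4\sum_{t\geq h(m-1)}t\,q^{-4t/5}\leq a(m).\qedhere
\]
\end{proof}

\section{Diagonalization against finitary codes}\label{sec:diagonal}

\subsection{Choice of the rules}

A \emph{dictionary} is a nonempty set of partial words over $\A$ of one
common length.  A \emph{text} of a dictionary is a contiguous subword of a
finite concatenation of its members.  There are countably many dictionaries;
list them as $\cD_1,\cD_2,\ldots$.

Start with the empty family.  At step $j$, ask whether there is a rule
$(y_j,H_j,S_j)$, with $y_j$ a text of $\cD_j$, whose addition keeps the
family admissible.  If so, add one such rule; otherwise skip $j$.  The
resulting family $(y_j,H_j,S_j)_{j\in\cJ}$ is admissible.  From now on $X$ is
its process \eqref{eq:process}.

For the rest of this section, suppose that $X$ is a finitary factor of an
i.i.d.\ process $U$.  We realize it as $X_t=F(T^tU)$ and put
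$R_t:=R(T^tU)$.  The first component $W$ of $X$ is still i.i.d.\ and uniform
on $\B$.

Given $M\in\N$, partition $\Z$ into consecutive blocks of length $M$, with a
uniform random offset independent of $U$.  Put
\[
  Y_t:=
  \begin{cases}
    X_t,&\text{if $[t-R_t,t+R_t]$ lies in the block containing $t$},\\
    \blank,&\text{otherwise}.
  \end{cases}
\]
The pair $(X,Y)$ is stationary, and $\Pp(Y_0=\blank)\to0$ as $M\to\infty$.
The restriction of $Y$ to a block is a function of $U$ on that block.  Hence,
given the offset, the blocks of $Y$ are i.i.d.  Their values of positive
probability form a dictionary, which we write as $\cD_{j(M)}$.

\begin{lemma}\label{lem:skipped}
For every $M$, $j(M)\notin\cJ$.
\end{lemma}

\begin{proof}
By independence of the blocks, every text of $\cD_{j(M)}$ appears in $Y$ with
positive probability.  When it does, it ends at some time in $X$.  By
Lemma~\ref{lem:forbidden}, no such text is one of the words $y_j$.
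\end{proof}

We shall contradict this by reading a suitable rule from a sample of $Y$.

\subsection{Good sites}

Call an interval $I$ of length $k$
\begin{itemize}
\item \emph{sparse} if $Y_I$ has more than $k/10$ blanks;
\item \emph{suspect} if, for some $i\in\cJ$ with $H_i<k\leq\ell_i$, the word
$W_I$ agrees with $w_i[1,k]$ in at least $4k/5$ nonblank positions.
\end{itemize}
A site is \emph{bad} if it is the right endpoint of a sparse or suspect
interval, and \emph{good} otherwise.  The set of good sites is stationary,
and $Y$ is nonblank at good sites.  Let $b_M(g)$ be the probability that all
sites of $[1,g]$ are bad.

\begin{lemma}[Two large-deviation bounds]\label{lem:ld}
There are $C,\gamma>0$ and $M_0$ such that, for all $M\geq M_0$ and every
interval $J$ of length $K$,
\begin{align}
  \Pp(Y_J\text{ has more than $K/20$ blanks})&\leq Ce^{-\gamma K},
  \label{eq:ld1}\\
  \Pp(\text{disjoint suspect subintervals cover at least half of $J$})
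  &\leq e^{-K/48}.\label{eq:ld2}
\end{align}
Moreover, a given site is the right endpoint of a suspect interval with
probability at most $\kappa$.
\end{lemma}

\begin{proof}
Choose $r\geq1$ with $\Pp(R>r)\leq1/80$.  The events $\{R_t>r\}$ are
independent along each residue class modulo $2r+1$.  By Hoeffding's
inequality in each class, the probability that more than $K/40$ of them occur
in $J$ is exponentially small in $K$.  Every other blank is among the first
$r$ or last $r$ sites of a block.  There are at most $2r(K/M+2)$ such sites
in $J$, and this is at most $K/40$ when $M\geq160r$ and $K\geq320r$.
Enlarging $C$ to cover smaller $K$ proves \eqref{eq:ld1}.

Since $H_i\geq H_0+i$, fewer than $k$ rules have $H_i<k$, and none does if
$k\leq H_0$.  The number of agreements with a fixed partial word of length
$k$ is stochastically at most binomial with parameters $k$ and $1/2$.  So, by
Hoeffding's inequality, an interval $I$ of length $k$ is suspect with
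probability
\[
  \pi_I\leq k\,e^{-k/6}\,\1\{k>H_0\}.
\]
Summing over $k$ gives the last assertion.  Disjoint intervals are suspect
independently.  A union bound over the disjoint families of total length at
least $K/2$ therefore bounds the left side of \eqref{eq:ld2} by
\[
  e^{-K/24}\prod_{I\subseteq J}\bigl(1+e^{|I|/12}\pi_I\bigr)
  \leq e^{-K/24+\kappa K}\leq e^{-K/48}.\qedhere
\]
\end{proof}

The exponent $\gamma$ depends on the code and may be arbitrarily small.  This
is why the next proof needs \eqref{eq:subexp} for every $\gamma>0$.

\begin{proposition}[Bad runs are short]\label{prop:runs}
There is $M\geq M_0$ such that
\begin{equation}\label{eq:runs}
  \sum_{g\geq1}h(g)\,b_M(g)\leq\frac1{50}.
\end{equation}
\end{proposition}

\begin{proof}
Suppose that all sites of $[1,g]$ are bad.  Choose a sparse or suspect
interval ending at $g$, then one ending just before it, and continue until
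$[1,g]$ is covered.  This tiles $(g-K,g]$ for some $K\geq g$, and every tile
has its right endpoint in $[1,g]$.  Either the suspect tiles cover at least
half of $(g-K,g]$, or the sparse tiles do.  In the second case there are more
than $K/20$ blanks.  Hence, uniformly in $M\geq M_0$,
\begin{equation}\label{eq:dominate}
  b_M(g)\leq\sum_{K\geq g}\bigl(e^{-K/48}+Ce^{-\gamma K}\bigr).
\end{equation}

The probability that a given site is the right endpoint of a sparse interval
is at most
\[
  \sum_{k\geq1}\min\{k\,\Pp(Y_0=\blank),\,Ce^{-\gamma k}\},
\]
which tends to zero as $M\to\infty$.  If no site of $[1,g]$ is such an
endpoint, then all the tiles are suspect.  Thus, for fixed $g$,
\[
  \limsup_{M\to\infty}b_M(g)
  \leq\min\Bigl\{\kappa,\sum_{K\geq g}e^{-K/48}\Bigr\}.
\]
By \eqref{eq:subexp} and \eqref{eq:dominate}, the terms $h(g)b_M(g)$ have a
summable majorant that does not depend on $M$.  The reverse Fatou lemma and
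\eqref{eq:H0} give $\limsup_M\sum_gh(g)b_M(g)\leq1/100$.
\end{proof}

\subsection{Extraction of a rule}

\begin{proposition}\label{prop:extract}
If $M\geq M_0$ satisfies \eqref{eq:runs}, then $j(M)\in\cJ$.
\end{proposition}

\begin{proof}
Write $j=j(M)$.  It is enough to find one rule that could have been added at
step $j$.  Let $\ell$ be large and $H:=\lceil12\log\ell\rceil$.  For all
large $\ell$,
\begin{equation}\label{eq:ell}
  H\geq H_0+j,\qquad H\geq\ell_i\ \ (i\in\cJ,\ i<j),\qquad
  H\leq\ell/20,\qquad h(2H)\leq\ell/2,
\end{equation}
the last by \eqref{eq:subexp}.  Consider the following events.
\begin{enumerate}
\item[(E1)] No interval $[1,k]$ with $k>H$ is sparse.
\item[(E2)] For every $k\geq1$, at most $k/10$ sites of $(\ell-k,\ell]$ are
bad.
\item[(E3)] If $g\geq1$, $u+g\leq\ell$ and all sites of $(u,u+g]$ are bad,
then $\ell-u\geq h(g)$.
\item[(E4)] The interval $(H,2H]$ contains a good site.
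\item[(E5)] For all $k>H$ and $1\leq d\leq\ell$, fewer than $4k/5$ sites
$u\in[1,k]$ satisfy $W_u=W_{u+d}$.
\end{enumerate}
As $\ell\to\infty$, the probabilities of (E1) and (E4) tend to one, by
\eqref{eq:ld1} and \eqref{eq:dominate}.  By the maximal ergodic inequality,
(E2) fails with probability at most $10b_M(1)\leq1/5$.  For each $g$, at most
$h(g)$ values of $u$ can violate (E3), so (E3) fails with probability at most
$1/50$.  For fixed $d$, the indicators $\1\{W_u=W_{u+d}\}$, $u\geq1$, are
independent with mean $1/q$, since each involves a new uniform letter.  Hence
(E5) fails with probability at most $\ell\sum_{k>H}e^{-k/6}=O(1/\ell)$.

For large $\ell$, the five events thus hold together with positive
probability.  Almost surely $Y_{[1,\ell]}$ is a text of $\cD_j$.  Fix an
outcome with all these properties and put
\[
  y:=Y_{[1,\ell]},\qquad S:=\{s\in(H,\ell]:s\text{ is good}\}.
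\]

We first verify that $(y,H,S)$ is a rule.  Condition (R1) follows from (E1).
For $k\leq\ell-H$, (R2) follows from (E2).  For larger $k$ we have
$H\leq k/10$, so at most $k/10+H\leq k/5$ of the last $k$ positions lie
outside $S$.  For (R3), let $(u,u+g]\subseteq[1,\ell]\setminus S$.  If
$u\geq H$, all these sites are bad and (E3) applies.  If $u<H$, then (E4)
gives $g<2H$, and so $\ell-u\geq\ell/2\geq h(g)$ by \eqref{eq:ell}.

It remains to verify \eqref{eq:clash}.  Let $w$ be the first component of
$y$, and let $s\in S$.  Take an earlier rule $i<j$ and $k\in S_i$.  Then
$H_i<k\leq\ell_i<s$, so $I:=(s-k,s]$ lies in $[1,\ell]$.  Because $s$ is
good, $Y_I$ has at most $k/10$ blanks.  By (R1) for rule $i$, so does
$w_i[1,k]$.  The two words therefore share at least $4k/5$ nonblank
positions.  If they agreed at all of them, $I$ would be suspect and $s$ would
be bad.  Hence $w_i[1,k]$ clashes with $w[1,s]$.

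Finally, take $k\in S$ with $k<s$.  Neither $[1,k]$ nor $(s-k,s]$ is sparse,
so $w[1,k]$ and $w[1,s]$ share at least $4k/5$ nonblank positions when their
right ends are aligned.  By (E5) with $d=s-k$, they differ at one of them.

Thus $(y,H,S)$ was available at step $j$, and that step was not skipped.
\end{proof}

\section{Completion of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part~(a) is Proposition~\ref{prop:code}.  For part~(b), let $X$ be the
process chosen in Section~\ref{sec:diagonal}.  It is stationary and ergodic,
has $2q$ letters, and satisfies the mixing bounds by
Proposition~\ref{prop:mixing}.  If it were a finitary factor of an i.i.d.\
process, Propositions~\ref{prop:runs} and~\ref{prop:extract} would give an
$M$ with $j(M)\in\cJ$.  This contradicts Lemma~\ref{lem:skipped}.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:iff} and~\ref{cor:small}]
Part~(a) shows that (i) implies (ii), and (ii) clearly implies (iii).  If (i)
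fails, apply part~(b) with $q$ so large that $23\,q^{-4/5}\leq a(1)$; then
(iii) fails.  For Corollary~\ref{cor:small}, take
$a(m)=\varepsilon\exp(-e^{\sqrt m})$.  This rate fails \eqref{eq:D}, and its
sum is less than $\varepsilon$.
\end{proof}

\section{Discussion}

The sum $\Phi$ is estimable from data~\cite{Yao} and controls concentration
of measure~\cite{Rio}.  Corollary~\ref{cor:small} shows that no positive
upper bound on it certifies exact local simulation.  The reason is the
feature that Khaleghi and Lugosi singled out in the estimation problem,
namely rare events.  The coefficient $\phi(m)$ bounds additive errors in
probabilities, and so it permits the past to rule out any future event of
probability below $\phi(m)$.  A finitary code, by contrast, must give
positive probability to every text of its dictionaries.
Condition~\eqref{eq:D} marks the point at which additive control becomes
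relative control for the words on which a code has to decide.

Two questions are not settled here.  Smorodinsky's theorem gives a finitary
isomorphism for finite-valued finitely dependent processes, and we do not
know whether \eqref{eq:D} does the same.  This is not automatic, since
Gabor~\cite{Gabor} showed that a finitary factor of an i.i.d.\ process need
not be finitarily isomorphic to one.  Also, our counterexamples are designed
for one direction of time.  We do not know whether a slower rate suffices
when it is imposed on both the process and its time reversal.

\end{document}
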